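\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

{\LARGE\noindent Is One Recurrence Enough to Solve Insideness?}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}

A network solves the insideness problem if it tells on which side of a closed curve each pixel lies. Villalobos et al.\ (2021) proved that a small dilated convolutional network, and a convolutional LSTM with one kernel, can do so for every digital Jordan curve. Their proof simulates a different algorithm in each architecture. It relies on a classification of the ways a ray can meet a curve, on a borrowed parity network, and on weights that tend to infinity. We derive both results from one exclusive-or recurrence. A dilated layer evaluates an exclusive-or as an absolute difference, and an LSTM evaluates it as the product of two of its gates. The proof is self-contained, topology included, and it gives better networks. For $N\times N$ images, the dilated network needs $O(\log N)$ kernels in place of order $N$. The LSTM needs $N$ steps in place of the earlier bound $N^2$, with fixed finite weights.

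\section{Introduction}

Whether a closed curve encloses a pixel cannot be decided from the neighbourhood of that pixel. For this reason ``insideness'' is a classical test of the ability of a visual system to combine distant information (Ullman, 1984).

Villalobos et al.\ (2021) applied this test to networks for segmentation. Their main theoretical result is that two standard architectures solve it for all curves at a modest size. For dilated convolutions (Yu \& Koltun, 2016), they assume the even--odd rule, sort the intersections of a ray with the curve into five cases, and pass a crossing count to a parity network of Shalev-Shwartz et al.\ (2017). For the convolutional LSTM, or ConvLSTM (Shi et al., 2015), they start again with a second algorithm, which colors the outside from the border inwards, and simulate it in the limit of infinite weights. We know of no other proof of their result.

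In this paper we give a shorter one. Three questions describe what changes.
\begin{enumerate}
\item \emph{Must the intersections of a ray and a curve be classified?} No. It is enough that a cycle leaves a set of pixels as often as it enters it.
\item \emph{Is a separate parity network needed?} No. With a second kernel, each dilated layer can work modulo $2$. With only one kernel, a one-line formula supplies the parity.
\item \emph{Does the ConvLSTM need an algorithm of its own?} No. Its input and output gates together test whether a number lies in an interval, and one step along the ray is exactly such a test. This removes the coloring algorithm and the initialization of the border. A short error estimate replaces the limit.
\end{enumerate}

The third answer is the main new point, and the other ingredients have a history. We keep from Villalobos et al.\ the crossing count, the first layer, the dilation factors and the use of saturated gates. The even--odd rule, and the device of shifting the ray off the vertices, are standard (Haines, 1994). Our proof of the rule is a version for pixels of the modulo $2$ arguments for the Jordan curve theorem (Alexander, 1920; Hales, 2007; Nguyen \& Cook, 2010). Courtois et al.\ (2022) note that a running parity solves a related shape completion task. Doubling a window is the parallel scan of Hillis and Steele (1986), and the zigzag formula for parity is that of Mukherjee and Basu (2017, Appendix~C). Writing an exclusive-or as an absolute difference, or as a conjunction of two thresholds, is folklore. Keeping a sigmoidal state near discrete values with finite weights is a known technique (Omlin \& Giles, 1996; see also Anselmi, 2026). No result from these works is assumed below.

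\section{The Parity Approach to Insideness}

The setting is that of Villalobos et al.\ (2021, Section~2 and Appendix~A). An image is a matrix $X\in\{0,1\}^{N\times N}$, where $1$ is black and $0$ is white. We extend it by white pixels to $\mathbb Z^2$. An \emph{edge} is a pair of horizontally or vertically adjacent pixels, and it is \emph{black} if both pixels are black. The image shows a \emph{digital Jordan curve} if its border is white and its black pixels and black edges form a single cycle of length greater than four.

A \emph{white path} moves through white pixels by horizontal, vertical or diagonal steps. A white pixel is \emph{outside} if a white path joins it to the border, and \emph{inside} otherwise. The target $S_{i,j}$ is $1$ outside and $0$ inside. A network \emph{solves insideness} if, for every digital Jordan curve, its output at every white pixel rounds to $S_{i,j}$.

Consider the ray that runs to the right \emph{between} rows $i$ and $i+1$, starting just before column $j$. It can meet the curve only by crossing a vertical black edge, so its crossing parity is
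\[
P_{i,j}=\Big(\sum_{k\ge j}X_{i,k}X_{i+1,k}\Big)\bmod 2 .
\]
Equivalently, with $\oplus$ denoting exclusive-or,
\begin{equation}\label{rec}
P_{i,j}=P_{i,j+1}\oplus X_{i,j}X_{i+1,j},\qquad P_{i,j}=0\ \text{ for } j>N .
\end{equation}

\begin{lemma}
At every white pixel, $S_{i,j}=1-P_{i,j}$.
\end{lemma}

This is the even--odd rule. Appendix~\ref{appA} proves it from the definitions. It is the only fact about curves that we use, and it leaves the networks with the single task of evaluating~(\ref{rec}).

\section{Can Both Architectures Evaluate the Same Recurrence?}

All convolutions use zero-padding, and the number of kernels of a layer means its number of output channels. Hidden feed-forward layers apply the ReLU $[u]_+=\max(u,0)$. Each network ends with an affine $1\times1$ output layer. Let $m=\lceil\log_2N\rceil$.

\begin{theorem}
Each of the following networks has weights with which it solves insideness on $N\times N$ images:
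\begin{enumerate}
\item[(a)] a layer with one $3\times3$ kernel, followed by $m$ dilated layers with two $3\times3$ kernels each;
\item[(b)] a layer with one $3\times3$ kernel, followed by $m$ dilated layers with one $3\times3$ kernel each and a layer with $N$ kernels of size $1\times1$;
\item[(c)] a ConvLSTM with one $3\times3$ kernel, run for any number $t\ge N$ of steps from any initial state whose cell values lie in $[-1,1]$.
\end{enumerate}
In (a) and (b) no rounding is needed. In (c) the weights are finite and independent of $N$, and they can be chosen to make the error before rounding as small as desired.
\end{theorem}

Parts (b) and (c) are the result of Villalobos et al.\ (2021, Section~3 and Appendices~B and~C), who use $3N/2$ kernels in the wide layer of (b), and up to $N^2$ steps in (c). Part (a) shows that the wide layer can be dropped.

\head{Dilated convolutions.}
Define
\begin{equation}\label{dil}
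D^{0}_{i,j}=[X_{i,j}+X_{i+1,j}-1]_+,\qquad
D^{l+1}_{i,j}=\big|D^{l}_{i,j}-D^{l}_{i,j+2^l}\big| .
\end{equation}
For bits $a$ and $b$ we have $[a+b-1]_+=ab$ and $|a-b|=a\oplus b$. By induction, $D^l_{i,j}$ is the parity of $\sum_{j\le k<j+2^l}X_{i,k}X_{i+1,k}$; zero-padding gives the correct value for $j>N$. Hence $D^m=P$, and we output $1-D^m$. The difference $u$ in~(\ref{dil}) is a $3\times3$ convolution with dilation $2^l$. A layer stores $[u]_+$ and $[-u]_+$, and the next layer reads their sum $|u|$. This proves (a).

For (b), replace the absolute difference by the sum $D^l_{i,j}+D^l_{i,j+2^l}$, which is nonnegative and needs one kernel. Then $s=D^m_{i,j}\in\{0,\dots,N\}$ is the number of crossings, and
\[
P_{i,j}=s\bmod 2=[s]_++2\sum_{k=1}^{N-1}(-1)^k[s-k]_+ ,
\]
because the right side vanishes at $0$ and has slope $(-1)^n$ on $[n,n+1]$ for $0\le n<N$. These $N$ ReLUs form the last hidden layer. This proves (b).

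\head{Convolutional LSTM.}
A ConvLSTM with one kernel updates its cell state and hidden state at each pixel by
\[
C^t=F^tC^{t-1}+I^t\tilde C^t,\qquad H^t=O^t\tanh C^t .
\]
Each of the gates $I^t,F^t,O^t$ is the sigmoid $\sigma$ of a bias plus $3\times3$ convolutions of $X$ and $H^{t-1}$. The candidate $\tilde C^t$ has the same form, with $\tanh$ in place of $\sigma$.

The key observation concerns the integer
\[
z=X_{i,j}+X_{i+1,j}+2P_{i,j+1}\in\{0,1,2,3,4\}.
\]
Since $\lfloor z/2\rfloor=X_{i,j}X_{i+1,j}+P_{i,j+1}$, recurrence~(\ref{rec}) says that $P_{i,j}=1$ exactly when $\lfloor z/2\rfloor=1$. That is,
\begin{equation}\label{key}
P_{i,j}=\mathbf 1[z\ge2]\cdot\mathbf 1[z\le3].
\end{equation}
We give the first factor to the input gate and the second to the output gate, and the ConvLSTM multiplies them. Fix $q\ge20$, let $\tau=\tanh\frac12=0.46\ldots$, and set
\begin{equation}\label{gates}
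\begin{gathered}
Z=X_{i,j}+X_{i+1,j}+\tfrac2\tau H^{t-1}_{i,j+1},\\
I^t_{i,j}=\sigma\big(q(Z-\tfrac32)\big),\quad
O^t_{i,j}=\sigma\big(q(\tfrac72-Z)\big),\quad
F^t_{i,j}=\sigma(-q),\quad \tilde C^t_{i,j}=\tfrac12 .
\end{gathered}
\end{equation}
The last two are constants, produced by biases alone. With ideal $0$--$1$ gates, $H^{t-1}_{i,j+1}=\tau P_{i,j+1}$ would give $H^t_{i,j}=\tau P_{i,j}$ by~(\ref{key}). The padding supplies the correct value in column $N+1$, so one more column becomes correct at each step. Appendix~\ref{appB} checks that the errors of the true gates do not accumulate: for $t\ge N$, the output $1-H^t/\tau$ is within $7e^{-q/4}<0.05$ of $1-P$. This gives (c).

\medskip
Villalobos et al.\ also remark that larger networks of the same types solve insideness, as does a plain recurrent network with one sigmoidal unit per pixel. Appendix~\ref{appC} recovers these remarks. The theorem does not depend on it.

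\section{Conclusions}

Dilated networks and ConvLSTMs can solve insideness for the same reason: insideness is a running exclusive-or. The first architecture evaluates it in parallel by~(\ref{dil}), and the second evaluates it sequentially by~(\ref{key}). Besides shortening the proof, this view removes the wide layer from one network and gives a linear number of steps in the other, however much the curve winds.

Our results concern representation only. Villalobos et al.\ found that long unrolling hinders learning, and asked for mechanisms that reduce the number of steps. The weights in~(\ref{gates}) provide one within their own architecture. Whether gradient descent can find such weights remains open.

\appendix

\section{Crossing Parity of Digital Jordan Curves}\label{appA}

We prove the lemma. A \emph{square} is a $2\times2$ block of pixels, so each edge is the common side of two squares. Give the square $Q_{i,j}=\{i,i+1\}\times\{j-1,j\}$ the \emph{label} $P_{i,j}$. Call a square \emph{outer} if it contains an outside pixel. All white pixels of an outer square are outside, since they are one step apart. It therefore suffices to show that the outer squares are exactly those with label $0$.

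\head{(i) The label changes exactly across black edges.}
For vertical edges this is~(\ref{rec}). For the horizontal edge between $Q_{i-1,j}$ and $Q_{i,j}$, note that an even number of edges of the cycle have exactly one end in the half-row $\{(i,k):k\ge j\}$. Counting those that go up, down and left gives $P_{i-1,j}\oplus P_{i,j}\oplus X_{i,j-1}X_{i,j}=0$.

\head{(ii) Outer squares have label $0$.}
By (i), the four squares containing a white pixel $(i,j)$ all have label $P_{i,j}$. Consecutive pixels of a white path share a square, so $P$ is constant along the path. Every outside pixel has a white path to the corner $(N,N)$, where $P=0$.

\head{(iii) All other squares have label $1$.}
Call an edge a \emph{frontier} if exactly one of its two squares is outer. A frontier is black, since a white end would be outside and would make both squares outer. Going once around a pixel, we cross an even number of frontiers. So the two black edges at a black pixel are both frontiers or both not, and along the cycle either every edge is a frontier or none is. By (i) some square has label $1$, and by (ii) it is not outer, so a frontier exists. Thus the frontiers are exactly the black edges. The label and the indicator of ``not outer'' now change across the same edges, and they agree on outer squares. Hence they agree everywhere. \qed

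\section{Implementing the Recurrence with Finite Weights}\label{appB}

Let $\varepsilon=e^{-q/4}<0.007$. Since $1-\sigma(u)=\sigma(-u)\le e^{-u}$, for $z\in\mathbb Z$ and $\theta\in\mathbb Z+\frac12$ we have
\begin{equation}\label{sat}
|Z-z|\le\tfrac14\quad\Longrightarrow\quad
\big|\sigma(q(Z-\theta))-\mathbf 1[z>\theta]\big|\le\varepsilon .
\end{equation}
Also $F^t\le\varepsilon$, so $|C^{t-1}|\le1$ implies $|C^t|\le\varepsilon+\frac12\le1$. We show by induction on $t$ that
\[
|H^t_{i,j}-\tau P_{i,j}|\le3\varepsilon\qquad\text{whenever } t+j>N .
\]
For $j>N$ both terms are zero, and this covers $t=0$. For $j\le N$, the hypothesis for $H^{t-1}_{i,j+1}$ gives $|Z-z|\le6\varepsilon/\tau<\frac14$. By~(\ref{sat}), the gates $I^t_{i,j}$ and $O^t_{i,j}$ are within $\varepsilon$ of $a=\mathbf 1[z\ge2]$ and $b=\mathbf 1[z\le3]$. So $C^t_{i,j}$ is within $2\varepsilon$ of $a/2$. As $\tanh$ is $1$-Lipschitz, $\tanh C^t_{i,j}$ is within $2\varepsilon$ of $\tau a$. Hence $H^t_{i,j}$ is within $3\varepsilon$ of $\tau ab$, which equals $\tau P_{i,j}$ by~(\ref{key}).

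For $t\ge N$ this covers all columns, and the output error is at most $3\varepsilon/\tau<7\varepsilon$. \qed

\section{Larger Networks and the Sigmoidal RNN}\label{appC}

\head{Larger networks.}
Surplus channels receive zero weights, and surplus ReLU layers copy their nonnegative input. A further ConvLSTM stacked on ours can use the gates in~(\ref{gates}), with $Z$ equal to $2/\tau$ times the hidden state below it. The estimate of Appendix~\ref{appB}, with $z=2P_{i,j}$, keeps its state within $3\varepsilon$ of $\tau P$.

\head{One sigmoidal unit.}
Here we follow the coloring routine of Villalobos et al. Let $h^0$ be the indicator of the border, and let
\[
h^t_{i,j}=\sigma\Big(q\Big(\sum_{|v|,|w|\le1}h^{t-1}_{i+v,j+w}-9X_{i,j}-\tfrac12\Big)\Big).
\]
Let $B^t$ indicate the pixels of the image that have a white path of at most $t$ steps to the border. Then $B^0=h^0$, and $B^t_{i,j}=1$ exactly when $\sum B^{t-1}_{i+v,j+w}-9X_{i,j}>\frac12$. Since $9\varepsilon<\frac14$, induction with~(\ref{sat}) gives $|h^t-B^t|\le\varepsilon$. For $t\ge N^2$ we have $B^t=S$ at all white pixels.

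A ConvLSTM can run this routine too. Taking $I^t=F^t=\tilde C^t=C^0=\frac12$ freezes the cell at $\frac12$, so that $H^t=\tau O^t$. Start from $H^0=\tau h^0$ and let the output gate read $H^{t-1}/\tau$ in place of $h^{t-1}$. Then $O^t=h^t$.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Alexander, J. W. (1920). A proof of Jordan's theorem about a simple closed curve. \emph{Annals of Mathematics, 21}, 180--184.
\item Anselmi, D. (2026). Exact solutions and topological phase transitions to Boolean logic in minimal RNNs. arXiv:2611.38168.
\item Courtois, A., Morel, J.-M., \& Arias, P. (2022). Can neural networks extrapolate? Discussion of a theorem by Pedro Domingos. arXiv:2211.03566.
\item Haines, E. (1994). Point in polygon strategies. In P. Heckbert (Ed.), \emph{Graphics Gems IV} (pp.~24--46). Academic Press.
\item Hales, T. C. (2007). The Jordan curve theorem, formally and informally. \emph{American Mathematical Monthly, 114}, 882--894.
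\item Hillis, W. D., \& Steele, G. L. (1986). Data parallel algorithms. \emph{Communications of the ACM, 29}, 1170--1183.
\item Mukherjee, A., \& Basu, A. (2017). Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.
\item Nguyen, P., \& Cook, S. (2010). The complexity of proving the discrete Jordan curve theorem. arXiv:1002.2954.
\item Omlin, C. W., \& Giles, C. L. (1996). Constructing deterministic finite-state automata in recurrent neural networks. \emph{Journal of the ACM, 43}, 937--972.
\item Shalev-Shwartz, S., Shamir, O., \& Shammah, S. (2017). Failures of gradient-based deep learning. \emph{ICML 2017}, 3067--3075.
\item Shi, X., Chen, Z., Wang, H., Yeung, D.-Y., Wong, W.-K., \& Woo, W.-C. (2015). Convolutional LSTM network: A machine learning approach for precipitation nowcasting. \emph{NIPS 2015}.
\item Ullman, S. (1984). Visual routines. \emph{Cognition, 18}, 97--159.
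\item Villalobos, K., \v{S}tih, V., Ahmadinejad, A., Sundaram, S., Dozier, J., Francl, A., Azevedo, F., Sasaki, T., \& Boix, X. (2021). Do neural networks for segmentation understand insideness? \emph{Neural Computation, 33}, 2511--2549. arXiv:2201.10664.
\item Yu, F., \& Koltun, V. (2016). Multi-scale context aggregation by dilated convolutions. \emph{ICLR 2016}.
\end{list}

\end{document}
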